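# Strong Convergence with Optimal Evaluation Count for an Aggregate Homotopy Method in Nonconvex Programming under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate homotopy is constructed for nonconvex programming with inequality and equality constraints. Suppose that the data have locally Lipschitz derivatives of order $p-1\ge1$, that the minimum is attained, and that the Mangasarian–Fromovitz condition holds at the global minimizers. Then, for every starting point and almost every value of one scalar parameter, the whole path, multipliers included, converges to one solution of the K-K-T system. No cone condition is needed. If a box chosen by the user contains a global minimizer, the limit is a global minimizer and the error along the path is $O(\mu)$, where $\mu$ is the homotopy parameter. Accuracy $\varepsilon$ is then reached using the data at $O(\varepsilon^{-n/p})$ distinct points in dimension $n$, and this order is optimal. A necessary and sufficient condition for convergence of the path is also given. Finally, a convergence theorem of Zhu and Liou is shown to fail as stated, and their homotopy is repaired.

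## 1. Introduction

We study the general nonconvex program

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,l,\tag{1}$$

where $x\in R^n$. Its feasible set is $\Omega$, its optimal value is $f^*$, and the constraint violation is $v(x)=\max\{0,g_i(x),|h_j(x)|\}$. With $L=f+y^Tg+z^Th$, the K-K-T system is

$$\nabla_xL(x,y,z)=0,\quad g(x)\le0,\quad h(x)=0,\quad y\ge0,\quad y_ig_i(x)=0.\tag{2}$$

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. A function is $C^{p-1,1}$ if its derivatives of order $p-1$ exist and are locally Lipschitz.

Probability-one homotopies go back to Chow et al. [1]. In the 1990s, Feng et al. [2] used a combined homotopy to reach K-K-T points of nonconvex programs under the normal cone condition. In 2001, Yu et al. [3] merged the inequality constraints into one aggregate function, and equalities were added in [4]. Constraint shifting [5, 6] admits infeasible starting points. These results, like the recent work [7], keep some cone condition, and they assert that the limit points of the path are K-K-T points. Convergence of a whole path is known under extra structure. For example, Basu and Mohammad-Nezhad [8] treat bounded central paths of semialgebraic and definable problems, whose limits need not be local minimizers.

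In 2020, Zhu and Liou [9, Theorem 1] stated that their aggregate constraint-shifting homotopy leads from feasible and infeasible points to K-K-T points without any cone condition. They assumed $C^3$ data, a bounded connected feasible set, and the Mangasarian–Fromovitz condition. Example 1 below shows that this is false for their homotopy. For a new homotopy, we prove a stronger conclusion under weaker assumptions.

1. Let the data be $C^{p-1,1}$ with $p\ge2$, let the minimum be attained, and let the Mangasarian–Fromovitz condition hold at the global minimizers. For every starting point and almost every value of a scalar parameter, the whole path converges to a single solution of (2) (Theorem 2).
2. If, in addition, a chosen box contains a global minimizer, then the limit is a global minimizer, the error is $O(\mu)$ along the whole path, and accuracy $\varepsilon$ requires the data at $O(\varepsilon^{-n/p})$ points. No Lipschitz or penalty constant has to be known. This order cannot be improved, even for finding a nearly feasible point (Theorem 3).
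3. The path converges exactly when a penalty inequality with a prescribed modulus holds (Theorem 1). Some such restriction is unavoidable for methods that depend continuously on the data (Theorem 4).
4. For $C^3$ data with (2) solvable, the homotopy of [9] can be extended so that its path is bounded and its limit points solve (2). The extension follows the original path whenever that path is bounded and one parameter is large (Theorem 5).

The cost is exponential in $n$. By Theorem 3, this is already forced by the conclusion claimed in [9].

Several ingredients are borrowed. We use the aggregate function as in [3] and a smoothed form of Schoenberg's space-filling curve [10]. Space-filling curves have long been used in discrete algorithms for global optimization [11, 12] and for equations [13], and Diener [14] studied path following for finding all solutions of a system. Our path performs a depth-first search by walking around a tree, an idea familiar from reversible computation [15]. The lower bound uses the hidden-bump argument of [16]. The contribution is to obtain, from one smooth equation, convergence of the whole path together with global optimality at the optimal order.

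Section 2 constructs the homotopy. Section 3 proves the convergence theorems and their sharpness. Section 4 discusses path tracing and the repair of [9].

## 2. Preliminaries

The assumptions of [9] are as follows.

**(A1)** $\Omega$ is bounded and connected, and contains a point where $g<0$.

**(A2)** At each $x\in\Omega$, if $\sum_{g_i(x)=0}\alpha_i\nabla g_i(x)+\sum_j\beta_j\nabla h_j(x)=0$ with $\alpha\ge0$, then $\alpha=0$ and $\beta=0$.

Assumption (A2) is the Mangasarian–Fromovitz condition. Let $\phi$ be convex with $\phi(x^0)<0$, and let $\theta\in(0,1)$ and $\eta_0>0$. Put

$$\hat g=\mu\theta\ln\sum_i e^{g_i/(\mu\theta)},\qquad \tilde g=\theta[\mu\phi+(1-\mu)\hat g].$$

With a scalar multiplier $\lambda$ for the aggregate constraint, the homotopy of [9] is

$$(1-\mu)[\nabla f+\lambda\nabla_x\tilde g+\nabla h\,z]+\mu(x-x^0)=0,\qquad\lambda\tilde g+\mu\eta_0=0,\qquad h-\mu z=0.\tag{3}$$

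**Example 1.** Both problems below have $n=m=1$ and satisfy (A1) and (A2).

(a) Take $g=(x-4)^2-1$, $\phi=x^2-1$, and no equality constraint. The second equation of (3) keeps $\tilde g<0$ along the path. At $\mu=1/2$, however, $\tilde g=\theta[(x-2)^2+3]>0$. So the path never reaches $\mu=1/2$.

(b) Failure also occurs when $\phi<0$ on $\Omega$. Take $f=0$, $g=\phi=x^2-9$, $h=x^3-3x+3$, and $x^0\in(0,3)$. At $x=0$, the last equation gives $z=3/\mu$, and the left side of the first is $-9(1-\mu)/\mu-\mu x^0<0$. So the path stays in $x>0$, where $h\ge1$.

Our homotopy has two forms. In the *primal form*, $w=x$, $N=n$, and $S=\Omega$. In the *primal-dual form*, $w=(x,y,z)$, $N=n+m+l$, and $S$ is the solution set of (2). Fix any $w^0\in R^N$, with first block $x^0$, and any $r\ge0$. Let

$$Q=\{u\in R^n:\|u-x^0\|\le r\}.$$

Fix also a *modulus* $\varrho$: a continuous, increasing, concave function on $[0,\infty)$ that is smooth on $(0,\infty)$ and vanishes at $0$. It is subadditive and satisfies $\varrho(Ct)\le C\varrho(t)$ for $C\ge1$. Our basic assumption is the following.

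**(B)** There are $\bar w\in S$, with first block $\bar x$, and $K\ge0$ such that

$$f(\bar x)\le f(u)+K\varrho(v(u))\qquad\text{for all }u\in Q.\tag{4}$$

**Lemma 1.** *Suppose that (1) has a global minimizer, and let $Q$ be any box.*

*(i) If the data are $C^1$ and (A2) holds at each global minimizer, then (B) holds in both forms with $\varrho(t)=t$ and $f(\bar x)=f^*$.*

*(ii) If the data are real analytic, then (B) holds in the primal form with $\varrho(t)=\sum_{k\ge1}2^{-k}t^{1/k}$. It holds in the primal-dual form if some global minimizer has multipliers.*

*Proof.* (i) Near a point satisfying (A2), one has $\operatorname{dist}(u,\Omega)\le K'v(u)$ for some $K'$ [17]. Hence $f^*-f(u)\le Kv(u)$ near each global minimizer. Near any other point, either $f>f^*$ or $v$ is bounded away from zero. Compactness of $Q$ gives (4). Multipliers exist by (A2).

(ii) The functions $v$ and $\max\{0,f^*-f\}$ are continuous and subanalytic on $Q$, and the second vanishes wherever the first does. The Łojasiewicz inequality [18, Theorem 6.4] gives $f^*-f\le Kv^{1/k}$ on $Q$ for some $K$ and $k$. □

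Let $\chi:R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Each function $F\in\{f,g_i,h_j\}$ enters the homotopy through a model $F^\mu$, $0<\mu\le1$. We allow two choices.

*Exact models.* Here $F^\mu=F$. The data are assumed $C^2$ in the primal form and $C^3$ in the primal-dual form.

*Lattice models.* The data are assumed $C^{p-1,1}$, with $p\ge1$ in the primal form and $p\ge2$ in the primal-dual form. Let $\vartheta\ge0$ be smooth and supported in $(-1,1)^n$, with integer translates summing to $1$. Let $\mathcal T_aF$ be the Taylor polynomial of degree $p-1$ at $a$. Put

$$F_\delta(x)=\sum_{a\in\delta\mathbb Z^n}\vartheta\Big(\frac{x-a}{\delta}\Big)\mathcal T_aF(x),\qquad F^\mu=F_1+\sum_{k\ge1}\chi(2^{pk}\mu)\,(F_{2^{-k}}-F_{2^{1-k}}).\tag{5}$$

This model is $C^\infty$ in $(x,\mu)$. It is a convex combination of $F_{2^{-k}}$ and $F_{2^{-k-1}}$, where $k\ge0$ is the largest integer with $2^{pk}\mu\le1$. On bounded sets, Taylor's theorem gives $F_\delta-F=O(\delta^p)$ and, for $p\ge2$, $\nabla F_\delta-\nabla F=O(\delta^{p-1})$.

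For both choices, therefore, on each bounded set,

$$|F^\mu-F|\le C\mu,\qquad\text{and in the primal-dual form}\quad\|\nabla F^\mu-\nabla F\|\le C\sqrt\mu.\tag{6}$$

Here and below, $C$ denotes constants independent of $\mu$.

In the primal form, let $c^\mu(w)$ be the list of the numbers $g_i^\mu(x)$ and $\pm h_j^\mu(x)$. In the primal-dual form, append

$$-y_i,\qquad -y_ig_i^\mu(x),\qquad \pm\sqrt\mu\,\partial_{x_k}L^\mu(x,y,z),$$

where $L^\mu$ is the Lagrangian of the models. Let $R_\mu(w)$ be the maximum of $0$ and the same list formed with the true data. Then $R_\mu(w)=0$ exactly when $w\in S$. On bounded sets, $R_\mu$ is Lipschitz uniformly in $\mu$, and it differs from $\max\{0,c^\mu(w)\}$ by at most $C\mu$.

For $a\in R^d$, we use the aggregate function $A_\mu(a)=\mu\ln(e+\sum_ie^{a_i/\mu})$. It satisfies

$$\max\{\mu,a_1,\dots,a_d\}\le A_\mu(a)\le\max\{0,a_1,\dots,a_d\}+\mu\ln(e+d).\tag{7}$$

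Next we encode points of $R^N$ by a scalar $s>0$. Let $\psi:R\to[-1,1]$ be smooth and $2$-periodic, equal to $-1$ on $[0,\frac13]$, to $1$ on $[\frac23,1]$, and to $0$ on $[\frac43,\frac53]$. For $k\ge1$ and $1\le j\le N$, put $\psi_{kj}(s)=\psi(3^{N(k-1)+j-1}s)$ and

$$\gamma_j(s,\mu)=\sum_{k\ge1}2^{-k}\chi(2^k\mu)\psi_{kj}(s),\qquad\omega(s,\mu)=\sum_{k\ge1}\sum_{j=1}^N2^{-k}\chi(2^k\mu)\big(1-\psi_{kj}(s)^2\big).\tag{8}$$

These sums are locally finite, and they vanish at $\mu=1$. Let $b(s)$ be a smooth positive function which, on $[2q-\frac13,2q+\frac43]$ for $q=0,1,\dots$, equals the largest power of $2$ dividing $q+1$. Define

$$W(s,\mu)=w^0+b(s)\gamma(s,\mu),\qquad u_j(\mu)=x_j^0+r\cos(2\pi\mu^{-j}),\quad j=1,\dots,n,\tag{9}$$

$$P(s,\mu)=f^\mu(u(\mu))+s\,\varrho\Big(A_\mu\big(g^\mu(u(\mu)),\pm h^\mu(u(\mu))\big)\Big).\tag{10}$$

For a parameter $\eta>0$, the homotopy equation is

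$$H(w,s,\mu)=\begin{pmatrix}w-W(s,\mu)\\[2pt] A_\mu\big(c^\mu(w),\ f^\mu(x)-P(s,\mu),\ \omega(s,\mu)\big)-\eta\mu s\end{pmatrix}=0\tag{11}$$

on $R^N\times(0,\infty)\times(0,1]$. The map $H$ is $C^2$, and it is $C^\infty$ for lattice models. One evaluation of $H$ uses the data at two points for exact models, and at no more than $2^{n+2}$ points for lattice models.

The second equation aggregates all conditions and shifts them by $\eta\mu s$. The term $P$ compares $x$ with a probe $u(\mu)$ that sweeps $Q$. The term $\omega$ prevents oscillation. The variable $s$ also serves as the penalty parameter.

**Lemma 2.** *Let $\bar w\in R^N$, and let $\bar b\ge\max\{1,\|\bar w-w^0\|\}$ be a power of $2$. There are an unbounded set of values $\bar s$ and points $w_\mu$, independent of $\bar s$, such that for all $\mu\in(0,1]$,*

$$\omega(\bar s,\mu)=0,\qquad W(\bar s,\mu)=w_\mu,\qquad\|w_\mu-\bar w\|\le2\bar b\mu.$$

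*Proof.* Write $(\bar w_j-w_j^0)/\bar b=\sum_k2^{-k}\sigma_{N(k-1)+j}$ with $\sigma_i=\pm1$. Take $\bar s=2q+\sum_{i\ge1}(1+\sigma_i)3^{-i}$, where $q\ge1$ and $q+1$ is an odd multiple of $\bar b$. Then $b(\bar s)=\bar b$.

Modulo $2$, the number $3^{i-1}\bar s$ lies in $[0,\frac13]$ if $\sigma_i=-1$ and in $[\frac23,1]$ if $\sigma_i=1$. Thus $\psi(3^{i-1}\bar s)=\sigma_i$. It follows that $\omega(\bar s,\mu)=0$ and that $W(\bar s,\mu)$ does not depend on $q$. Its distance from $\bar w$ is at most $\bar b\sum_{2^{-k}<\mu}2^{-k}\le2\bar b\mu$. □

**Lemma 3.** *Let $0<\delta<1/2$, and let $E\subset(0,\infty)\times(0,\delta]$ be connected, with $\omega\le\delta$ on $E$. Then $b$ is constant on $E$. The oscillation of $s$ on $E$ is at most $12\delta$, and that of $W$ is at most $6b\delta$.*

*Proof.* Let $J\ge1$ be the largest integer with $2^{-J}>\delta$, so that $2^{-J}\le2\delta$. For $k\le J$, we have $\chi(2^k\mu)=1$ on $E$. A zero of $\psi_{kj}$ would then give $\omega\ge2^{-k}>\delta$. Hence $\psi_{kj}$ has a constant sign $\sigma_{kj}$ on $E$.

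The values of $s$ on $E$ form an interval. This interval contains no zero of $\psi_{11}=\psi$, so $b$ is constant on it. It contains no zero of $\psi_{JN}$, so its length is at most $2\cdot3^{1-NJ}\le12\delta$. Finally, $|\psi_{kj}-\sigma_{kj}|\le1-\psi_{kj}^2$, which gives

$$\Big|\gamma_j-\sum_{k\le J}2^{-k}\sigma_{kj}\Big|\le\omega+2^{-J}\le3\delta\quad\text{on }E.\qquad\square$$

**Lemma 4.** *If $\xi\in Q$ and $0<\mu\le1/(2n)$, there is $\nu\in[\mu,2\mu]$ with $\|u(\nu)-\xi\|\le4\pi nr\mu$.*

*Proof.* Write $\xi_j=x_j^0+r\cos(2\pi a_j)$, and put $T_0=1/(2\mu)\ge n$. Choose successively $T_j\ge T_{j-1}$ with $T_j^j\in a_j+\mathbb Z$ and $T_j^j-T_{j-1}^j\le1$. For $1\le i\le j$,

$$T_j^i-T_{j-1}^i\le\frac{T_j^j-T_{j-1}^j}{T_{j-1}^{\,j-i}}\le T_0^{\,i-j}.$$

Therefore $T_n\le T_0+n\le2T_0$, and $0\le T_n^i-T_i^i\le n/T_0$ for each $i$. Take $\nu=1/T_n$. □

We also need two standard facts from differential topology.

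**Lemma 5** (see [1]). *Let $\Psi(a,\xi)$ be a $C^2$ map from an open subset of $R^k\times R^{d+1}$ to $R^d$, with regular value $0$. For almost all $a$, $0$ is a regular value of $\Psi(a,\cdot)$.*

**Lemma 6** (a consequence of the classification of one-manifolds [19]). *Let $U\subset R^d$ be open, and let $\Psi:U\times(0,1]\to R^d$ be $C^2$ with regular value $0$. Suppose that $\Psi(\cdot,1)$ has exactly one zero and that this zero is nonsingular. The component of $\Psi^{-1}(0)$ through it is a smooth curve, parametrized by $[0,\infty)$, that eventually leaves every compact subset of $U\times(0,1]$.*

## 3. Main Results

Let $G(s,\mu)$ be the aggregate term of (11) evaluated at $w=W(s,\mu)$. The zero set of $H$ is the graph of $W$ over the plane level set

$$\Phi(s,\mu):=\frac{G(s,\mu)}{\mu s}=\eta.\tag{12}$$

At $\mu=1$, we have $W=w^0$ and $\omega=0$, and $G(s,1)$ is positive and nonincreasing in $s$. Thus $\Phi(\cdot,1)$ has negative derivative and decreases from $+\infty$ to $0$. Hence $H(\cdot,\cdot,1)$ has exactly one zero $(w^0,s^0)$, and this zero is nonsingular.

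Apply Lemmas 5 and 6 to $\Phi-\eta$. For almost all $\eta>0$, we obtain a smooth curve

$$\Gamma:\ t\mapsto(w(t),s(t),\mu(t)),\qquad t\ge0,$$

in $H^{-1}(0)$, starting at $(w^0,s^0,1)$. By (7), $s\ge1/\eta$ on $\Gamma$. The curve is bounded if and only if $s$ is bounded on it.

**Lemma 7.** *If (B) holds, then $\Gamma$ is bounded.*

*Proof.* Apply Lemma 2 to the point $\bar w$ of (B), and let $x_\mu$ be the first block of $w_\mu$. No constant below depends on the choice of $\bar s$. Since $R_\mu(\bar w)=0$ and $\|w_\mu-\bar w\|\le2\bar b\mu$, every entry of $c^\mu(w_\mu)$ is at most $C\mu$. Likewise, $f^\mu(x_\mu)\le f(\bar x)+C\mu$.

Write $u=u(\mu)$ and $\alpha=A_\mu(g^\mu(u),\pm h^\mu(u))$. By (6) and (7), $v(u)\le\alpha+C\mu\le C_1\alpha$ for some $C_1\ge1$. If $\bar s\ge KC_1$, then (4) gives

$$f(\bar x)\le f(u)+KC_1\varrho(\alpha)\le P(\bar s,\mu)+C\mu.$$

Also, $\omega(\bar s,\mu)=0$. By (7), there is a constant $M$ such that $G(\bar s,\mu)\le M\mu$ for all $\mu\in(0,1]$.

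Now choose $\bar s>\max\{KC_1,M/\eta\}$. Then $\Phi(\bar s,\mu)<\eta$ for all $\mu$. In particular, $s^0<\bar s$, and $\Gamma$ never meets the hyperplane $s=\bar s$. □

**Theorem 1.** *Use either form and either choice of models. For every $w^0$, every $r\ge0$, and almost all $\eta>0$, the following are equivalent:*

*(a) assumption (B) holds;*

*(b) $\Gamma$ is bounded;*

*(c) $(w(t),s(t),\mu(t))$ converges as $t\to\infty$.*

*In that case, the limit is $(w^*,s^*,0)$ with $w^*\in S$. Moreover, with $\bar s$ an upper bound for $s$ on $\Gamma$, there is $C$ such that for all $t\ge0$ and $\xi\in Q$,*

$$R_{\mu(t)}(w(t))\le C\mu(t),\qquad f(x(t))\le f(\xi)+\bar s\,\varrho(v(\xi))+C\varrho(\mu(t)).\tag{13}$$

*In particular, $x^*$ is a global minimizer if $Q$ contains one.*

*Proof.* Lemma 7 shows that (a) implies (b), and (c) clearly implies (b). Assume (b), so that $1/\eta\le s\le\bar s$ on $\Gamma$. Since $\Gamma$ eventually leaves every compact set, $\mu(t)\to0$. Put $\kappa=\eta\bar s\ge1$. By (6), (7) and (11), along $\Gamma$,

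$$R_\mu(w)\le C\mu,\qquad\omega(s,\mu)\le\kappa\mu,\qquad f(x)\le P(s,\mu)+C\mu.\tag{14}$$

Suppose that $\mu(\cdot)\le\varepsilon<1/(2\kappa)$ on an interval of values of $t$. Lemma 3, with $\delta=\kappa\varepsilon$, shows that for $t,t'$ in this interval,

$$|s(t)-s(t')|+\|w(t)-w(t')\|\le C\varepsilon.\tag{15}$$

Applied to the tails of $\Gamma$, this is the Cauchy criterion, and (c) follows.

The first inequality of (14) gives $v(x)\le C\mu$. In the primal-dual form, it also gives

$$-y_i\le C\mu,\qquad -y_ig_i(x)\le C\mu,\qquad\|\nabla_xL\|\le C\sqrt\mu.$$

In the limit, $y_i^*\ge0$, $g_i(x^*)\le0$ and $y_i^*g_i(x^*)\ge0$, so complementarity holds. Hence $w^*\in S$.

It remains to prove the second inequality of (13). Fix $\xi\in Q$ and $t$, and write $\varepsilon=\mu(t)$. By boundedness, we may assume $\varepsilon<\min\{1/(2n),1/(4\kappa)\}$. Let $t_1$ be the last time before $t$ at which $\mu(t_1)=2\varepsilon$. Then $\mu(\cdot)\le2\varepsilon$ on $[t_1,t]$.

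Lemma 4 provides $\nu\in[\varepsilon,2\varepsilon]$ with $\|u(\nu)-\xi\|\le C\varepsilon$. By continuity, $\mu(t')=\nu$ for some $t'\in[t_1,t]$. Using (15), (14), and then (6) and (7), we obtain

$$f(x(t))\le f(x(t'))+C\varepsilon\le P(s(t'),\nu)+C\varepsilon\le f(\xi)+\bar s\,\varrho\big(v(\xi)+C\varepsilon\big)+C\varepsilon.$$

Subadditivity of $\varrho$ and the inequality $\varepsilon\varrho(1)\le\varrho(\varepsilon)$ give (13).

Letting $t\to\infty$ in (13) yields (B) with $\bar w=w^*$ and $K=\bar s$, which proves (a). Taking $\xi$ to be a global minimizer in $Q$ proves the last assertion. □

**Remark 1.** Two cases need no constraint qualification. By Lemma 1(ii), the primal path converges to a global minimizer of every analytic problem that has one in $Q$. If $r=0$ and $x^0$ is infeasible, (B) says only that $S\ne\emptyset$. The primal-dual path then converges exactly when (2) is solvable.

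Call $x$ an *$\varepsilon$-solution* if $v(x)\le\varepsilon$ and $f(x)\le f^*+\varepsilon$. The next theorem is the strengthened form of [9, Theorem 1].

**Theorem 2.** *Suppose that (1) has a global minimizer and that (A2) holds at each global minimizer; this is so under (A1) and (A2). Use the primal-dual form with $\varrho(t)=t$, and either $C^3$ data with exact models or $C^{p-1,1}$ data, $p\ge2$, with lattice models. For every $w^0$, every $r\ge0$, and almost all $\eta>0$:*

*(i) The whole path $(x(t),y(t),z(t))$ converges to one solution $(x^*,y^*,z^*)$ of (2), and $f(x^*)\le f$ on $\Omega\cap Q$.*

*(ii) If $Q$ contains a global minimizer, then $x^*$ is a global minimizer and, for all $t$,*

$$|f(x(t))-f^*|+v(x(t))\le C\mu(t).$$

*(iii) In case (ii), with lattice models and $0<\varepsilon\le1$, the path reaches an $\varepsilon$-solution along an arc on which $H$ uses the data at no more than $C\varepsilon^{-n/p}$ distinct points.*

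*Proof.* Lemma 1(i) and Theorem 1 give (i). They also give the bounds $v\le C\mu$ and $f-f^*\le C\mu$ in (ii). Applying Lemma 1(i) to a box containing the path gives $f^*-f\le Cv\le C\mu$, which completes (ii).

For (iii), enlarge the constant in (ii) so that $C\ge1$, and stop when $\mu$ first equals $\varepsilon/C$. Until then, (5) uses only points of one dyadic lattice, of mesh at least $\frac12(\varepsilon/C)^{1/p}$. These points lie within distance $1$ of $Q$ or of the bounded curve $x(t)$. There are $O(\varepsilon^{-n/p})$ of them. □

For $\eta\in[1,2]$, the proofs show that $\bar s$ and the constants in (13) and (iii) are uniform. They depend only on $n,m,l,p,r,\varrho,w^0$, on bounds for $K$ and $\|\bar w\|$ in (B), and on local $C^{p-1,1}$ bounds for the data.

We next show that (iii) is optimal on classes with such uniform bounds. Let $r>0$ and divide $Q$ into $k^n$ equal cells. We allow a method to be randomized and adaptive, and to know the data outside $Q$. Each query returns the data on an entire cell. This is at least as informative as an evaluation of the data and their derivatives at a point.

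**Theorem 3.** *Let $p\ge1$ and $0<\varepsilon<k^{-p}$. For every such method that makes at most $J$ queries, there is a $C^\infty$ problem on which it returns an $\varepsilon$-solution with probability at most $(J+1)/k^n$. This problem has $f=0$, $m=1$, $l=0$ and $\Omega\subset Q$. It satisfies (A1), (A2), and (B) with $K=0$, and its derivatives up to order $p$ are bounded independently of $k$.*

*Proof.* Choose a smooth function $\zeta$ that equals $1$ for $|x|\ge r/2$, such that $\{\zeta\le0\}$ is a ball of positive radius and $\nabla\zeta\ne0$ on its boundary. For each cell center $a$, put

$$g_a(x)=k^{-p}\zeta(k(x-a)).$$

These problems have the listed properties. Their $\varepsilon$-solutions lie in the interior of the cell of $a$, and $g_a=k^{-p}$ outside that interior.

Fix the random choices of the method, and answer every query with the constant $k^{-p}$. Mark the cells queried, and the cell whose interior contains the output, if there is one. At most $J+1$ cells are marked. For any unmarked cell, the run on $g_a$ is identical and fails. Averaging over $a$ and over the random choices proves the claim. □

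Thus success with probability $1/2$ requires order $\varepsilon^{-n/p}$ evaluations. For the $C^3$ problems of [9], the optimal order is $\varepsilon^{-n/3}$.

The next result shows that (B) cannot simply be dropped. Let $\mathcal G$ consist of the nonnegative functions $g\in C^\infty(R)$ that vanish at $\pm2$ and are positive outside $[-2,2]$. For $g\in\mathcal G$, the problem $\min\{x^2:g(x)\le0\}$ has a nonempty compact feasible set in $[-2,2]$.

**Theorem 4.** *Suppose that a method assigns to each $g\in\mathcal G$ a random curve $x_g(t)$, $t\ge0$. Suppose also that, for each fixed $t$, $x_g(t)$ is continuous in probability as a function of $g$ in the $C^\infty$ topology. Then, for some $g\in\mathcal G$, the curve fails with positive probability to converge to a global minimizer.*

*Proof.* Assume the contrary. Then $e_g(t)=\mathbb E\arctan x_g(t)$ is continuous in $g$ for each $t$, and converges as $t\to\infty$ for each $g$.

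Let $g_0\in\mathcal G$ vanish on $[-2,2]$, and put $r_k=2-1/k$. Let $I_k$ be the open interval with endpoints $(-1)^kr_k$ and $(-1)^{k+1}r_{k+1}$. Then $I_k\subset I_{k+1}$. Let $\zeta_k\ge0$ be smooth and positive exactly on $I_k$, and set $g_k=g_{k-1}+\varepsilon_k\zeta_k$, where $\varepsilon_k>0$ is chosen below.

The unique minimizer for $g_k$ is $(-1)^kr_k$. Hence there is $t_k>k$ with $(-1)^ke_{g_k}(t_k)>1/2$. Fix a complete translation-invariant metric for $C^\infty(R)$. The inequality persists within some distance $\delta_k>0$ of $g_k$ in $\mathcal G$.

Choose each $\varepsilon_j$ so that $\varepsilon_j\zeta_j$ has distance less than $2^{-j}\min\{1,\delta_1,\dots,\delta_{j-1}\}$ from $0$. Then $g_k$ converges to some $g\in\mathcal G$, and $(-1)^ke_g(t_k)>1/2$ for every $k$. This contradicts the convergence of $e_g(t)$. □

## 4. Numerical Algorithm

By (12), the path can be traced in the plane, whatever the values of $n$, $m$ and $l$. In terms of plane arc length, it satisfies

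$$(\dot s,\dot\mu)=\frac{(-\Phi_\mu,\Phi_s)}{|\nabla\Phi|},\qquad s(0)=s^0,\quad\mu(0)=1,\tag{16}$$

and $w=W(s,\mu)$. A predictor-corrector method [20] alternates a step along (16) with Newton corrections for the scalar equation $\Phi=\eta$. Lattice values are stored when first computed.

Theorem 2(iii) counts distinct evaluations, not tracing steps. We do not analyze step sizes or report experiments. The following bound shows that, in fixed dimension, the mean length of the path is polynomial in the accuracy.

**Proposition 1.** *Under (B), the length of the part of $\Gamma$ with $\mu\ge\varepsilon$ is bounded by a function of $\eta$ whose integral over $[1,2]$ is at most $C\varepsilon^{-d}$. The exponent $d$ depends only on $N$.*

*Proof.* The number $\bar s$ of Lemma 7 for $\eta=1$ serves for all $\eta\in[1,2]$. So the part in question lies over $D=[\frac12,\bar s]\times[\varepsilon,1]$. By the coarea formula, the integral of the lengths of the graphs of $W$ over $\Phi^{-1}(\eta)\cap D$ is at most

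$$C\int_D(1+\|DW\|)\,|\nabla\Phi|\,ds\,d\mu.$$

On $D$, the first derivatives of $W$, $\omega$ and $u$ are $O(\mu^{-2N})$. The first derivatives of the models and of their $x$-gradients are $O(\mu^{-2})$. Those of $A_\mu(a)$ with respect to $(a,\mu)$ are bounded, and $\varrho'(t)\le\varrho(1)/\mu$ for $t\ge\mu$. The chain rule bounds the integrand by a constant times a power of $1/\varepsilon$ that depends only on $N$. □

Finally, we repair (3) so that no search takes place when (3) already works. Let the data and $\phi$ be $C^3$, let $m\ge1$, and use exact models. Enlarge $w$ to $(x,y,z,\lambda)$ and $N$ to $n+m+l+1$; the primal-dual list $c^\mu$ ignores $\lambda$. With $\tau_i=e^{(g_i-\hat g)/(\mu\theta)}$, put

$$H^0(w,\mu)=\begin{pmatrix}(1-\mu)[\nabla f+\lambda\nabla_x\tilde g+\nabla h\,z]+\mu(x-x^0)\\ y-\theta(1-\mu)\lambda\tau\\ \mu z-h\\ -\lambda\tilde g-\mu\eta_0\end{pmatrix}.$$

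This is (3), with the multipliers of the individual constraints recorded in $y$. Its zero at $\mu=1$ is

$$w^0=\big(x^0,\ 0,\ h(x^0),\ -\eta_0/(\theta\phi(x^0))\big).$$

At any zero, the derivative of $H^0$ with respect to $(x^0,y,z,\lambda)$ is nonsingular. By Lemma 5, $0$ is a regular value of $H^0$ for almost all $x^0$ with $\phi(x^0)<0$. Fix such an $x^0$. With $\beta=1-\chi(s)$ and $a\in R^N$, consider

$$\begin{pmatrix}(1-\beta)H^0(w,\mu)+\beta\,(w-W(s,\mu))+\beta(1-\beta)(1-\mu)a\\[2pt] A_\mu\big(c^\mu(w),\ \beta\,\omega(s,\mu),\ \mu|w|^2\big)-\eta\mu s\end{pmatrix}=0.\tag{17}$$

**Theorem 5.** *In this setting, suppose that (2) is solvable, as it is under (A1) and (A2). For almost all $(a,\eta)$, equation (17) defines a bounded smooth curve starting at $w=w^0$, $\mu=1$. Along it $\mu\to0$, and every limit point of $(x,y,z)$ solves (2). If the path of (3) is bounded and $\eta$ is sufficiently large, the new curve projects exactly onto that path.*

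*Proof.* At $\mu=1$, the first block vanishes only at $w=w^0$, for every value of $\beta$. Its Jacobian in $w$ there is triangular with positive diagonal. The last equation then determines one nonsingular starting point.

For $\mu<1$, the first block has a surjective derivative at each zero. If $\beta=0$, this follows from the regularity of $H^0$. If $\beta=1$, differentiate in $w$, and if $0<\beta<1$, differentiate in $a$. The parameter $\eta$ occurs only in the last row, with nonzero derivative. Lemmas 5 and 6 now give the curve.

Apply Lemma 2 to a solution of (2), extended by $\lambda=0$. On $s=\bar s\ge2$, the first block forces $w=w_\mu$. The aggregate term is then at most $M\mu$, with $M$ independent of $\bar s$. As in Lemma 7, the curve stays in $s<\bar s$ for a large $\bar s$.

By (7), the curve satisfies $s\ge1/\eta$, $|w|^2\le\eta\bar s$ and $R_\mu(w)\le\eta\bar s\mu$. Hence it is bounded, $\mu\to0$, and its limit points solve (2).

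Now suppose that the path of (3) is bounded. Along it, $\lambda>0$, $\tilde g<0$ and $y\ge0$. For $\mu\le1/2$, we have $g_i\le\hat g\le C\mu$ and $h=\mu z$. Using $g_i=\hat g+\mu\theta\ln\tau_i$, we also find

$$\nabla_xL=-\mu\theta\lambda\nabla\phi-\frac{\mu}{1-\mu}(x-x^0),$$

$$-y_ig_i=\mu\tau_i(\eta_0+\theta\lambda\phi)-\mu\theta^2(1-\mu)\lambda\,\tau_i\ln\tau_i.$$

Both expressions are $O(\mu)$, since $0<\tau_i\le1$. Together with boundedness for $\mu\ge1/2$, this shows that $A_\mu(c^\mu(w),0,\mu|w|^2)\le M'\mu$ on the whole path, for some $M'$.

For $\eta>M'$, set $s=A_\mu(c^\mu(w),0,\mu|w|^2)/(\eta\mu)$. Then $s<1$ and $\beta=0$, so the path lifts to a solution curve of (17). The lift is connected, contains the starting point, and has $\mu\to0$. It is therefore the entire curve. □
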